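# Optimal Regret for Learning Diverse Rankings, With or Without Topic Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search engine that does not know what its user means by a query must spread a short list over several topics. Magureanu, Proutiere, Isaksson and Zhang modeled this task as a cascading bandit with $N$ items, $L$ slots and hidden user topics. Assuming that the topic of every item is known, they proved that their algorithm LDR has regret $O((N-L)\log T)$ on each fixed instance. We present ODR (Optimistic Diverse Rankings), which strengthens this result in three ways. First, it does not need the topics of the items, or even their number. Second, with or without this information, its coefficient of $\log T$ is optimal on almost every instance. The coefficient is at most the one proved for LDR, and can be smaller by an unbounded factor. Third, its worst-case regret is $O(\sqrt{NT}\log T)$, which is optimal up to the logarithm. Unknown topics add only a term $\mathrm{poly}(N)\,T^{1/3}\log^{5/3}T$.

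## 1 Introduction

Users who type the same words often want different things. A second result on a topic helps only those users who want that topic and rejected the first result. The best list therefore depends on the popularity of the topics as well as on the quality of the items, and both must be learned from clicks.

Magureanu et al. [1] make this problem tractable through two assumptions.

**Assumption 1)** The items are partitioned into topics, and the engine is given the partition.

**Assumption 2)** Each user has one hidden topic and clicks only on items of that topic.

Their main theorem bounds the regret of LDR by a constant times $\log T$, where the constant is a sum over the $N-L$ suboptimal items. Three questions remain. The constant does not match their lower bound, which is derived for an easier model with an oracle. It also grows quadratically in the inverse gap between two items of one topic, and no bound uniform over instances is given. Finally, their conclusion asks whether the partition can be learned online. We address all three questions, keeping Assumption 2.

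**Paper organization and contributions.** Section 2 sets up the model. Section 3 describes ODR and states the main result, Theorem 3.1, which gives worst-case, finite-time and asymptotic bounds with and without Assumption 1. Section 4 gives the lower bounds. Theorem 3.1 is proved in the appendix. The paper is theoretical and reports no experiments.

### 1.1 Related Work

**Diverse Rankings.** The closest work is [1]. For more general populations of users, the guarantees of [2, 3] are relative to an approximation of the best list. Cao et al. [4] study a different click model, with known categories and a discount for repetition. They obtain regret of order $T^{2/3}$ when the discount is unknown.

**Cascading Bandits.** With one topic, the model is the cascading bandit of [5, 6]. Vial et al. [7] show that its minimax regret is $\tilde\Theta(\sqrt{NT})$, and we borrow their insight that confidence radii must scale with click probabilities. Their estimators count the users who examine an item. Here we would need to count those of the right topic, and this number is not observed.

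**Structured Bandits.** Graves and Lai [8] express the optimal coefficient of $\log T$ as the value of an optimization problem. General algorithms attaining such values under regularity conditions appear in [9, 10, 11]. Our certification routine adapts the likelihood-ratio method of [8] and of Dong and Ma [10], and we do not claim that method as new. The results of [10] assume a unique optimal action, whereas all $L!$ orderings of the best set are optimal here.

**What Is New.** The main contribution is an estimator that learns from all slots despite the hidden user topics, and that tolerates a partly discovered partition. To our knowledge, it gives the first $\tilde O(\sqrt{NT})$ bound for this model. We also prove that the constant of [1] can be achieved, and improved, without Assumption 1.

## 2 Preliminaries

### 2.1 Model

Let $2\le L<N$. An instance $\omega=(h,\phi,\theta)$ consists of a partition of the items, in which $h(k)$ is the topic of item $k$, a distribution $\phi$ on topics, and a vector $\theta\in[0,1]^N$. Put $p_k=\phi_{h(k)}\theta_k$.

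In each round, the engine displays a list $u$ of $L$ distinct items. A new user draws a hidden topic from $\phi$. Each item $k$ of that topic is relevant independently with probability $\theta_k$, and all other items are irrelevant. The user clicks on the first relevant item, if there is one. The engine observes only this outcome, whose law on $L+1$ points is denoted by $P_u$.

For a subset $A$ of topic $m$, let
$$F(A)=\phi_m\Big(1-\prod_{k\in A}(1-\theta_k)\Big).$$
The click probability of a list depends only on its set $S$ of items, and equals $\mu(S)=\sum_mF(S\cap h^{-1}(m))$. Let $\mu^\star=\max_{|S|=L}\mu(S)$ and $\Delta_u=\mu^\star-\mu(u)$, and let $\Delta$ be the smallest positive gap. If $u(t)$ is displayed in round $t$, the regret is $R(T)=\mathbb E\sum_{t\le T}\Delta_{u(t)}$.

The engine knows a class $\Omega$ containing $\omega$. In the *labeled* setting, $\Omega$ consists of all instances with one given partition. In the *unlabeled* setting, it consists of all instances on $N$ items. Both classes are compact. Primes denote quantities under another instance $\omega'$, and $I(a,b)$ is the Bernoulli Kullback–Leibler divergence.

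### 2.2 Recognizing the Optimal Set

The following is a local form of the greedy characterization in [1].

**Proposition 2.1.** *If $|S|=L$ and $\mu(S-i+k)<\mu(S)$ for all $i\in S$ and $k\notin S$, then $S$ is the unique optimal set.*

**Proof.** Swaps within a topic show that $S$ contains the best items of each topic it meets. Let $S'\ne S$ be another set of size $L$. If $S'$ has the same number of items as $S$ in each topic, choose $i\in S\setminus S'$ and $k\in S'\setminus S$ of one topic. Then $\mu(S')\le\mu(S-i+k)<\mu(S)$.

Otherwise, we may assume that $S'$ also uses the best items of each topic. The value of the $n$ best items of a topic is concave in $n$. Pair each slot gained by one topic with a slot lost by another. Each pair changes the value by at most $\mu(S-i+k)-\mu(S)<0$, where $k$ is the best item outside $S$ in the first topic and $i$ is the worst item of $S$ in the second. ∎

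### 2.3 The Exploration Constant

Let $\mathrm{Alt}(S)$ be the compact set of instances in $\Omega$ for which $S$ is not the unique optimal set. Suppose that $\omega$ has a unique optimal set $S^\star$. Write $D_u(\omega')=\mathrm{KL}(P_u\|P'_u)$, and define
$$c^\star=\inf\Big\{\sum_u\eta_u\Delta_u:\ 0\le\eta_u<\infty,\ \ \sum_u\eta_uD_u\ge1\text{ on }\mathrm{Alt}(S^\star)\Big\},$$
with $0\cdot\infty=0$. Each $D_u$ is continuous with values in $[0,\infty]$, and $\sum_uD_u>0$ on $\mathrm{Alt}(S^\star)$. Hence $c^\star<\infty$.

Call $\omega$ *interior* if, in addition, all $\phi_m>0$ and all $\theta_k\in(0,1)$. For $i\in S^\star$, let $\nu_i=\mu(S^\star)-\mu(S^\star-i)$, and let $\nu=\nu_{i_0}$ be the smallest of these numbers. Let $\mathcal B$ be the set of $\omega'\in\mathrm{Alt}(S^\star)$ such that $P'_u=P_u$ for every ordering $u$ of $S^\star$.

**Lemma 2.2.**

1. *If $\eta\ge0$ and $\sum_u\eta_uD_u\ge1$ on $\mathcal B$, then $c^\star\le\sum_u\eta_u\Delta_u$.*
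2. *Let $\omega$ be interior and $\omega'\in\mathcal B$. The two instances have the same $p_i$ and $\nu_i$ for $i\in S^\star$, and induce the same partition of $S^\star$. They give the same mass to each topic with at least two items in $S^\star$.*

**Proof.** (1) Fix $\epsilon\in(0,1)$. The compact subsets of $\mathrm{Alt}(S^\star)$ on which $\sum_u\eta_uD_u+n\sum_{u:\Delta_u=0}D_u\le1-\epsilon$ decrease with $n$ and have empty intersection. So one of them is empty. Add that $n$ to the weight of each optimal list, divide all weights by $1-\epsilon$, and let $\epsilon\to0$.

(2) In an ordering of $S^\star$, item $i$ is clicked with probability $p_i$ in the first slot and $\nu_i$ in the last. In the second slot, after $j$, the probability is $p_i(1-\theta_j\mathbb 1[h(i)=h(j)])$. These numbers determine everything claimed. ∎

## 3 The ODR Algorithm and its Regret

ODR combines two routines. The *optimist* provides the finite-time bounds, and the *certifier* provides the asymptotic constant.

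### 3.1 Learning from Every Slot

Let $Y_k$ indicate a click on $k$, and let $B_k$ indicate a click on an earlier item of the same topic. Wherever $k$ is placed, $\mathbb EY_k=\theta_k(\phi_{h(k)}-\mathbb EB_k)$. That is,
$$\mathbb E[Y_k+\theta_kB_k]=p_k.\tag{1}$$
Every display of $k$ thus gives a noisy linear equation in $(p_k,\theta_k)$. As observed in [1], shuffling a list is free. Shuffling changes $\mathbb EB_k$, so early and late displays give different equations. This is a form of Wald's grouping method for regression with noisy covariates [12]. The right meaning of "early" depends on the unknown $\phi_{h(k)}$. Since (1) holds at every position, we impose it at all scales simultaneously.

Without labels, we maintain *clusters* of items shown to share a topic, and treat different clusters as different topics. This can only overestimate the value of a set. A pair wrongly kept apart is either detected quickly or interacts too weakly to cost much.

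### 3.2 Detailed Implementation

**The optimist with horizon $H$.** Set
$$\ell=7\log(2H),\qquad\Gamma=\{0,\tfrac1H,\dots,1\},\qquad\Psi=\{1,\tfrac12,\tfrac14,\dots\}\cap[\tfrac1{4H},1].$$
In the labeled setting, the clusters are the topics and $K(n)=0$. In the unlabeled setting, the clusters start as singletons and $K(n)=16(N^2L^5\ell^2n)^{1/3}$.

Each item has a confidence set $\mathcal C_k\subseteq\Gamma^2$, initially $\Gamma^2$. Put $\bar p_k=\max\{\phi'\theta':(\phi',\theta')\in\mathcal C_k\}$. The *parts* of a set are its nonempty intersections with the clusters. Round $t$ has four steps.

1. **Selection.** Choose a set $S_t$ of size $L$, a number $\phi'_A$ for each part $A$, and numbers $\theta'_k$ with $(\phi'_A,\theta'_k)\in\mathcal C_k$ for $k\in A$, so as to maximize
$$\sum_AF'(A),\qquad F'(A)=\phi'_A\Big(1-\prod_{k\in A}(1-\theta'_k)\Big).$$
If there is no such choice, stop learning and display arbitrary lists.

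2. **Display.** Draw independent uniform $s_k\in[0,1]$, and display $S_t$ in increasing order of $s_k$. From now on, $B_k$ indicates a click on an earlier item of the same *part*.

3. **Confidence sets.** For $k$ in part $A$ and $\psi\in\Psi$, let $\Lambda=\sum_{j\in A}\bar p_j$ and $z=\min(1,\psi/\Lambda)$, with $z=1$ if $\Lambda=0$. The three *thresholds at scale $\psi$* are
$$z,\qquad z/2,\qquad\mathbb 1[F'(A)>\psi].$$
Items that are not displayed have thresholds zero.

   Call a set of rounds *admissible* if it consists of all rounds, of those displaying one given set, or of those not displaying one given set. A *batch* is the intersection of an admissible set with an interval of completed rounds. For an item $k$, one of its threshold sequences $\zeta$, and a batch $W$, put
$$q=\sum_W\zeta,\qquad\hat Y=\sum_W\mathbb 1[s_k<\zeta]Y_k,\qquad\hat B=\sum_W\mathbb 1[s_k<\zeta]B_k.$$
Keep $(\phi',\theta')$ in $\mathcal C_k$ if, with $p'=\phi'\theta'$, every such choice satisfies
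$$|\hat Y+\theta'\hat B-p'q|\le3\sqrt{p'q\ell}+3\ell+K(|W|).\tag{2}$$

4. **Merging (unlabeled setting).** Let $a_{jk}$ and $a'_{jk}$ count the clicks on $k$ in lists beginning with $(k,j)$ and with $(j,k)$, respectively. Merge the clusters of $j$ and $k$ whenever $\sqrt{a_{jk}}-\sqrt{a'_{jk}}>2\sqrt\ell$.

These steps take time polynomial in $N$ and $H$. For Step 1, enumerate $\phi'\in\Gamma$ in each cluster and sort the items by their largest permitted $\theta'$. Then allocate the $L$ slots among the clusters by dynamic programming.

**The certifier.** This routine uses only its own observations and can be paused at any time. It works in stages $j=1,2,\dots$. Let $\hat P_u$ be the empirical law of list $u$ in stage $j-1$, taken to be uniform for $j=1$. Let $\hat\Delta_u$ be the resulting empirical gaps, and $\hat S$ the set of an empirically best list.

Choose $\eta_u\in[0,\log j]$ minimizing $\sum_u\eta_u\hat\Delta_u$, to within $1/j$, subject to
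$$\sum_u\eta_u\mathrm{KL}(\hat P_u\|P'_u)\ge1\quad\text{for all }\omega'\in\mathrm{Alt}(\hat S).\tag{3}$$
Take $\eta=0$ if this is infeasible. Display each list $u$ exactly $\lceil j\eta_u+\sqrt j\rceil$ times.

Each $\omega'$ has a score $Z(\omega')$, initially zero. Outcome $y$ on list $u$ adds $\log(Q_u(y)/P'_u(y))$ to it, where $Q_u=(j\hat P_u+\mathrm{Uniform})/(j+1)$. A set $S$ is *certified at level $b$* once $\inf_{\mathrm{Alt}(S)}Z\ge b$ has held at the end of some stage.

> **Algorithm 1: ODR.** For $i=1,2,\dots$, run an epoch of $2^i$ rounds, with $b_i=\log(i^22^i)$.
> 1. While no set is certified at level $b_i$, run the certifier, for at most $\min(i^2,2^i)$ rounds.
> 2. If a set is certified at level $b_i$, display it for the rest of the epoch.
> 3. Otherwise, finish the epoch with a fresh optimist with $H=2^i$.

### 3.3 Regret under ODR

Let $\kappa=0$ in the labeled setting and $\kappa=N^5L^8$ in the unlabeled setting. For an interior instance and $k\notin S^\star$, let
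$$\lambda_k=\mu(S^\star-i_0+k)-\mu(S^\star-i_0).$$
If the topic of $k$ meets $S^\star$, let $j(k)$ be its worst item in $S^\star$, and let $d_k=\mu^\star-\mu(S^\star-j(k)+k)$. A policy is *uniformly good* if $R(T)=o(T^a)$ for every $a>0$ and every instance in $\Omega$.

**Theorem 3.1.** *In both settings, ODR is uniformly good and has the following properties, where $C$ is an absolute constant and $T\ge2$.*

*(a) On every instance,*
$$R(T)\le C\Big(\sqrt{NT}\log T+(\kappa T\log^5T)^{1/3}\Big).$$

*(b) If the optimal set is unique,*
$$R(T)\le C\Big(\frac{N\mu^\star\log^3T}{\Delta}+\sqrt{\frac{\kappa\log^7T}{\Delta}}\Big).$$

*(c) If the optimal set is unique, $\limsup_{T\to\infty}R(T)/\log T\le c^\star$.*

*(d) On interior instances,*
$$c^\star\le\sum_{k\notin S^\star}\frac{\nu-\lambda_k}{I(\lambda_k,\nu)}+\sum_{k\notin S^\star:\ h(k)\in h(S^\star)}\frac{\min(\nu-\lambda_k,\ d_k)}{I(p_k,p_{j(k)})}.\tag{4}$$

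*Parts (a) and (b) also hold if the certifier is omitted. The algorithm then runs in time polynomial in $N$ and $T$.*

**Comparison with LDR.** As its slack parameter tends to zero, the constant in Theorem 3.1 of [1] becomes the right side of (4), with the minimum replaced by its first argument. Thus ODR without labels achieves at least what is proved for LDR with labels.

The ratio of the two constants is unbounded. Modifying the toy example of [1], take $L=2$ and two equally likely topics with parameters $(0.9,\,0.9-\delta)$ and $(0.35,\,0.3)$. For the second item, $\nu-\lambda_2\ge0.13$, $d_2=\delta/2$ and $I(p_2,p_1)=\Theta(\delta^2)$. The constant of [1] is therefore $\Theta(\delta^{-2})$, while $c^\star=O(\delta^{-1})$.

*Sketch of proof.* Merges are correct with high probability, and undetected pairs bias (1) by at most $K(n)$ over $n$ rounds. At a scale $\psi$ comparable to the mass of the topic, the thresholds $z$ and $z/2$ give well-conditioned equations for $p_k$ and $\theta_k$. These control the error $F'(A)-F(A)$, unless $F'(A)$ greatly exceeds the mass of the topic. The third threshold handles that case. The certifier gains one unit of score per $c^\star+o(1)$ units of regret, and its budget is too small to affect (a) and (b).

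## 4 Regret Lower Bound

Theorem 1 of [7] states that if $N/L$ is an integer at least $4$ and $T\ge N$, then every policy has regret $\Omega(\sqrt{NT})$ on some single-topic instance. Hence, as a function of $N$, $L$ and $T$, the first term in (a) is optimal up to the factor $\log T$.

We now show that (c) is exact, without the oracle of [1]. Define
$$\sigma=1-\sum_{m:\ |S^\star\cap h^{-1}(m)|\ge2}\phi_m-\sum_{j:\ S^\star\cap h^{-1}(h(j))=\{j\}}p_j .$$

**Theorem 4.1.** *In either setting, let $\omega$ be interior with $\sigma\ne\nu$. Every uniformly good policy satisfies $\liminf_{T\to\infty}R(T)/\log T\ge c^\star$. In particular, $R(T)/\log T\to c^\star$ under ODR.*

For each partition, the excluded parameters lie in finitely many zero sets of nonzero polynomials. They therefore have Lebesgue measure zero.

### 4.1 Proof of Theorem 4.1

Let $N_u(T)$ count the displays of $u$. We may assume that the lower limit is finite. Choose horizons attaining it along which $\mathbb EN_u(T)/\log T$ converges for every suboptimal $u$. Let $\eta_u$ be this limit plus $\epsilon>0$, and let $\eta_u=0$ for optimal $u$. By Lemma 2.2(1), and since $\epsilon$ is arbitrary, it suffices to show that
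$$\sum_u\eta_uD_u(\omega')\ge1\qquad\text{for all }\omega'\in\mathcal B.\tag{5}$$
This is immediate if some $D_u(\omega')$ is infinite, so assume that all are finite.

Suppose first that $S^\star$ is suboptimal under $\omega'$. Let $E$ be the event that $S^\star$ is displayed in more than $T/2$ rounds. Uniform goodness gives $\mathbb P(E)\to1$ and $\mathbb P'(E)=o(T^{a-1})$ for every $a>0$. By the chain rule and data processing,
$$\sum_u\mathbb E[N_u(T)]D_u(\omega')\ge I(\mathbb P(E),\mathbb P'(E))\ge(1-o(1))\log T.$$
This proves (5) in this case.

Now suppose that $S^\star$ is optimal under $\omega'$. By Proposition 2.1, some $S'=S^\star-i+k$ ties with it. By continuity, it suffices to find arbitrarily small perturbations of $\omega'$ that raise $\mu'(S')$ and preserve the laws of all orderings of $S^\star$.

Every $P_u$ has full support, so every $P'_u$ does too. Hence all $p'_j$ are positive, and $\theta'_j<1$ unless $j$ is the only item of its topic under $\omega'$.

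- If $\theta'_k<1$, increase it.
- Otherwise $\{k\}$ is a topic of $\omega'$. Suppose that another topic misses $S^\star$, or meets it in a single item $j$ with $\theta'_j<1$. Move a little mass from that topic to $\{k\}$, keeping $p'_j$ fixed in the second case.
- In the remaining case, every other topic meets $S^\star$ in at least two items, or in one item $j$ with $\theta'_j=1$. Lemma 2.2(2) then gives $p'_k=\sigma$. The tie gives $p'_k=\nu_i\ge\nu$, while optimality of $S^\star$ gives $p'_k\le\nu$. This contradicts $\sigma\ne\nu$. ∎

## 5 Conclusion

Hidden user topics do not change the minimax rate of cascading bandits, up to a logarithm. Moreover, the asymptotic guarantee of [1] can be improved without any topic labels. Two limitations remain. In the unlabeled setting, our additional worst-case term is negligible only when $T$ exceeds about $N^7L^{16}$, and we do not know whether it is necessary. Also, the certifier works with all lists, so we do not attain $c^\star$ in polynomial time.

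## A Proof of Theorem 3.1

### A.1 Two Lemmas

**Lemma A.1.** *Let $X_1,\dots,X_H\in\{0,1\}$ be adapted. Let $\hat X_t$ be their partial sums, and $\bar X_t$ the partial sums of their conditional means. With probability at least $1-2(H+1)e^{-\ell}$, we have $|\hat X_t^{1/2}-\bar X_t^{1/2}|\le\sqrt\ell$ for all $t\le H$.*

**Proof.** For $\rho\ge0$, the process $\rho^{\hat X_t}e^{(1-\rho)\bar X_t}$ is a nonnegative supermartingale, with $0^0=1$. Fix $n\in\{0,\dots,H\}$ and $v=\sqrt n\pm\sqrt\ell>0$, and take $\rho=\sqrt n/v$. Suppose that $\hat X_t=n$ and that $v$ lies between $\sqrt n$ and $\bar X_t^{1/2}$. Since $n\log\rho\ge n-v\sqrt n$, the logarithm of the process is at least $n-2v\sqrt n+v^2=\ell$. Apply Ville's inequality and sum over $(n,v)$. ∎

**Lemma A.2.** *Let $x_t,e_t\in[0,1]$ for $t\le H$, and let $g\ge0$ be a function on intervals. Suppose that $e_t\sum_{s\in W}x_s\le g(W)$ whenever the interval $W$ ends before $t$. Then there are at most $\ell$ disjoint intervals $W_i$ such that $\sum_tx_te_t\le2+4\sum_ig(W_i)$.*

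**Proof.** Cut time into consecutive intervals, closing $W_i$ as soon as its $x$-mass reaches $2^{i-1}$. Its mass is at most $2^i$, and at most $\log_2(H+1)$ intervals are closed. The first interval contributes at most $2$. On $W_{i+1}$ we have $e_t\le g(W_i)/2^{i-1}$, so this interval contributes at most $4g(W_i)$. ∎

### A.2 Regret of the Optimist

Here and in A.3, $C$ denotes absolute constants that may change from line to line.

**Proposition A.3.** *With probability at least $1-1/H$, every admissible set $\mathcal T$ of $n$ rounds satisfies*
$$\sum_{t\in\mathcal T}(\mu^\star-\mu(S_t))\le C\Big(\ell\sqrt{N\mu^\star n}+N\ell^2+(\kappa\ell^5n)^{1/3}\Big).$$

**Proof.** The claim is trivial if $H<N$, so assume $H\ge N$.

**(i) The good event.** Apart from its right endpoint, a nonempty batch is specified by its left endpoint, its type, and the first round of the interval in which the given set appears. For each fixed specification, membership is predictable. So are the thresholds. Since $|\Psi|\le2H$, there are at most $37H^4$ processes $\hat Y,\hat B,a_{jk},a'_{jk}$. The conclusion of Lemma A.1 holds for all of them with probability at least $1-1/H$. We work on this event, and write $\bar Y,\bar B$ for the sums of conditional means.

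**(ii) Undetected pairs.** Suppose that $j$ and $k$ have been displayed together $n'$ times. The conditional means of $a_{jk}$ and $a'_{jk}$ sum to
$$\bar a=\frac{p_kn'}{L(L-1)}\qquad\text{and}\qquad\bar a\,(1-\theta_j\mathbb 1[h(j)=h(k)]).$$
Hence different topics are never merged.

Call a pair *hidden* in a round if both items are displayed, share a topic $m$, and lie in different clusters. Let $o_{jk}=\phi_m\theta_j\theta_k$ be the probability that both are relevant. Let $J_t$ be the sum of $o_{jk}$ over the pairs hidden in round $t$. In the labeled setting, $J_t=0$.

Consider a pair of one topic with $\theta_j\ge\theta_k$. While it is unmerged,
$$\sqrt{\bar a}\,\theta_j/2\le\sqrt{\bar a}\,\big(1-\sqrt{1-\theta_j}\big)\le4\sqrt\ell.$$
Apply this just before its last hidden round, and use $o_{jk}^{3/2}\le p_k\theta_j^2$. If $n_{jk}$ is its number of hidden rounds in any set $W$, we obtain $o_{jk}^{3/2}n_{jk}\le64L^2\ell$. Therefore $o_{jk}n_{jk}\le16(L^2\ell)^{2/3}n_{jk}^{1/3}$. Since $\sum_jn_{jk}\le L|W|$, Hölder's inequality gives
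$$\sum_jo_{jk}n_{jk}\le K(|W|)\ \text{ for every }k,\qquad J:=\sum_{t\in\mathcal T}J_t\le NK(n).\tag{6}$$

**(iii) Optimism.** Let $\theta'\in[0,1]$, $\hat w=\hat Y+\theta'\hat B$ and $\bar w=\bar Y+\theta'\bar B$. The triangle inequality in $\mathbb R^2$ gives $|\sqrt{\hat w}-\sqrt{\bar w}|\le\sqrt{2\ell}$. Hence
$$|\hat w-\bar w|\le3\sqrt{\ell\min(\hat w,\bar w)}+2\ell.\tag{7}$$
Identity (1) holds given the order. Using parts in place of topics omits only clicks on items $j$ forming a hidden pair with $k$. Each such item lowers the left side of (1) by at most $\theta_kp_j=o_{jk}$. By (6),
$$p_kq-K(|W|)\le\bar Y+\theta_k\bar B\le p_kq.$$
By (7), the true parameters satisfy (2) with slack $\ell$. Rounding them up to $\Gamma$ changes the left side of (2) by at most $3\le\ell$, so the rounded pair always belongs to $\mathcal C_k$.

It follows that $\bar p_k\ge p_k$ and that Step 1 is feasible. The union bound, applied to the parts of an optimal set, shows that the maximum in Step 1 is at least $\mu^\star$. Bonferroni's inequality gives $\sum_AF(A)\le\mu(S_t)+J_t$. Thus
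$$\mu^\star-\mu(S_t)\le J_t+\sum_A\big(F'(A)-F(A)\big).\tag{8}$$

From now on, consider only rounds and batches in $\mathcal T$, and put $r=\ell+K(n)$. For any pair in $\mathcal C_k$, inequality (2) gives $\hat w\le C(p'q+r)$. Combining (2) and (7) yields
$$|\bar Y+\theta'\bar B-p'q|\le C\big(\sqrt{p'q\ell}+r\big).\tag{9}$$
For a part or an item, $\phi$ will denote the true mass of its topic.

**(iv) Inflated parts.** For each topic, let $y$ be the smallest element of $\Psi$ that is at least $32\max(\phi,1/H)$, or let $y=1$ if there is none. Then $y\le64\max(\phi,1/H)$. Call a part *inflated* if $F'(A)>y$. Such a part satisfies $\phi'_A\ge F'(A)>32\phi$.

Let $k$ belong to an inflated part, and put $p'_k=\phi'_A\theta'_k$. Apply (9) to the third threshold at scale $y$. Since $\theta'_k\bar B\le\theta'_k\phi q\le p'_kq/32$, we get
$$p'_kq\le2\bar Y+Cr$$
on every earlier batch. Apply Lemma A.2 to each item, with $x_t$ indicating membership in an inflated part and $e_t=x_tp'_k$. A part is clicked with probability at most $\phi$, and $F'(A)\le\sum_{k\in A}p'_k$. Summing over all inflated parts of all rounds,
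$$\sum F'(A)\le8\sum\phi+CNr\ell\le\tfrac14\sum F'(A)+CNr\ell.$$
Inflated parts therefore contribute at most $CNr\ell$ to (8).

Non-inflated parts with $\phi<1/H$ contribute at most $64L$ in total. The remaining parts have $\phi\ge1/H$ and $F'(A)\le64\phi$.

**(v) Confidence widths.** For each topic with $\phi\ge1/H$, fix $\psi\in\Psi\cap(\phi/4,\phi/2]$, and let $z$ refer to this scale. For an item $k$ in any part $A$ of this topic, put
$$\Pi=\sum_{j\in A}p_j,\qquad\Pi_k=\Pi-p_k,\qquad\alpha_k=\max_{\mathcal C_k}|p'-p_k|,\qquad\beta_k=\max_{\mathcal C_k}|\theta'-\theta_k|.$$
For an earlier batch, let $q=\sum z$ and $X=\sum z^2\Pi_k$, both over its rounds that display $k$. We claim that
$$\alpha_kq+\beta_kX\le C\big(\sqrt{p_kq\ell}+r_k\big),\qquad r_k=r+\sum_{t\in\mathcal T:\ k\in S_t}J_t.\tag{10}$$

Let $Y^\circ,B^\circ$ be the values that $\bar Y,\bar B$ would take if all items outside the part of $k$ were deleted from each list. Deletion changes $Y_k$ or $B_k$ only when both items of a hidden pair are relevant. Hence (9) holds for $Y^\circ,B^\circ$ with $r_k$ in place of $r$. Moreover, (1) is exact after deletion. Writing $B_1^\circ$ and $B_2^\circ$ for the thresholds $z$ and $z/2$, we obtain
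$$|(p'-p_k)q-(\theta'-\theta_k)B_1^\circ|\le E,\qquad|(p'-p_k)q/2-(\theta'-\theta_k)B_2^\circ|\le E,$$
where $E=C(\sqrt{p'q\ell}+r_k)$.

Given $s_k=s$, the mean of $B_k$ after deletion is $\phi\big(1-\prod_{j\in A-k}(1-s\theta_j)\big)$. For $s\le z$ we have $s\Pi_k\le z\Lambda\le\phi/2$, so this mean lies in $[\frac34s\Pi_k,\ s\Pi_k]$. Integrating over $s$ gives
$$\tfrac38X\le B_1^\circ\le\tfrac12X,\qquad B_2^\circ\le\tfrac18X.$$
Eliminating $p'-p_k$ gives $|\theta'-\theta_k|X\le24E$, and then $|p'-p_k|q\le13E$. Finally, $\sqrt{p'q\ell}\le\sqrt{p_kq\ell}+\sqrt{|p'-p_k|q\ell}$. Absorbing the last term by the arithmetic–geometric mean inequality proves (10).

**(vi) The error in one part.** Define $G=z\sum_{k\in A}(\alpha_k+z\Pi_k\beta_k)$. We show that $F'(A)-F(A)\le CG$ whenever $F'(A)\le64\phi$.

Adding $k$ to a subset of $A$ maps its true value $x$ to $p_k+(1-\theta_k)x$, and likewise for primed values. For any order of $A$, subtracting the two recursions gives
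$$F'(A)-F(A)=\sum_{k\in A}\big(p'_k-p_k-(\theta'_k-\theta_k)x_k\big)\prod_{j\text{ after }k}(1-\theta'_j),$$
where $x_k\le\min(\phi,\Pi_k)$ is the true value of the items before $k$. Under a uniformly random order, the product has mean $\int_0^1\prod_{j\ne k}(1-s\theta'_j)\,ds$. Hence
$$F'(A)-F(A)\le\sum_{k\in A}\big(\alpha_k+\min(\phi,\Pi_k)\beta_k\big)\min\Big(1,\frac1{\sum_{j\in A-k}\theta'_j}\Big).\tag{11}$$

If $\Lambda\le8\phi$, then $z\ge1/32$, and (11) gives the claim. Otherwise $z=\psi/\Lambda$, and there are three cases.

- If $\sum_k\alpha_k\ge\Lambda/4$, then $G\ge\phi/16$. This suffices because $F'(A)\le64\phi$.

In the other two cases $\sum_k\alpha_k<\Lambda/4$. Then $\Pi\ge3\Lambda/4$ and $\Pi_k\ge\Pi-\phi\ge\Lambda/2$, so $G\ge\frac z8\sum_k(\alpha_k+\phi\beta_k)$.

- If $\phi\sum_k\beta_k\ge\Lambda/4$, then $G\ge\phi/128$, which again suffices.
- Otherwise, $\sum_{j\in A-k}\theta'_j\ge\Lambda/(2\phi)-1\ge\Lambda/(4\phi)$. The last factor in (11) is then at most $16z$, so $F'(A)-F(A)\le128G$.

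**(vii) Summation.** Apply Lemma A.2 to (10), once with $(x_t,e_t)=(z,\alpha_k)$ and once with $(x_t,e_t)=(z^2\Pi_k,\beta_k)$. All these numbers lie in $[0,1]$. Let $q_k$ be the sum of the thresholds $z$ of item $k$ over $\mathcal T$. By Cauchy–Schwarz,
$$\sum G\le C\ell\sum_k\big(\sqrt{p_kq_k}+r_k\big)\le C\ell\Big(\sqrt{N\textstyle\sum_kp_kq_k}+\sum_kr_k\Big).$$
Since $F(A)\ge\phi(1-e^{-\Pi/\phi})$, we have $z\Pi\le\min(\phi,\Pi)\le2F(A)$. Thus $\sum_kp_kq_k\le2(\mu^\star n+J)$. Also $\sum_kr_k\le Nr+LJ$ and $\sqrt{NJ}\le N+J$.

Combining these bounds with (6), (8) and step (iv), the regret over $\mathcal T$ is at most
$$C\ell\big(\sqrt{N\mu^\star n}+N\ell+NLK(n)\big).$$
Since $\ell NLK(n)=16(\kappa\ell^5n)^{1/3}$, the proposition follows. ∎

### A.3 Parts (a) and (b), and Uniform Goodness

Under the true instance, $e^{Z(\omega)}$ is a nonnegative supermartingale starting at $1$. Certifying a suboptimal set at level $b$ requires $Z(\omega)\ge b$ at some time, which has probability at most $e^{-b}$. Wrong certificates therefore cost at most $2^ie^{-b_i}=i^{-2}$ in epoch $i$, in expectation. The certifier itself costs at most $i^2$ in that epoch, and failure of the optimist's good event costs at most $1$.

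For (a), apply Proposition A.3 to all rounds of the optimist. Its regret is also at most $H$, and $\min(H,N\ell^2)\le\ell\sqrt{NH}$. Sum over the epochs with $2^i\le T+1$.

For (b), let $\mathcal T$ be the rounds not displaying $S^\star$. If $\mathcal R$ is their total regret, then $n\le\mathcal R/\Delta$. Solving the inequality of Proposition A.3, and using $\Delta\le\mu^\star$, gives
$$\mathcal R\le C\big(N\mu^\star\ell^2/\Delta+\sqrt{\kappa\ell^5/\Delta}\big).\tag{12}$$
Summing over epochs proves (b).

On an arbitrary instance, the same argument proves (12) for the rounds displaying any one suboptimal set. There are finitely many such sets, so the regret is polylogarithmic and ODR is uniformly good.

### A.4 Part (c)

Constants may now depend on $\omega$ and on a fixed $\epsilon\in(0,1)$. We view the certifier as running forever on its own sequence of users, of which ODR executes an initial segment.

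We need one inequality. Let $f,g,P'$ be laws on $L+1$ points, with $|f(y)-g(y)|\le\gamma g(y)$ for all $y$ and some $\gamma<1$. Then
$$\mathrm{KL}(f\|P')\ge\sum_yf(y)\log\frac{g(y)}{P'(y)}\ge(1-\gamma)\mathrm{KL}(g\|P')-2\gamma\log(L+1).\tag{13}$$
The first inequality is $\mathrm{KL}(f\|g)\ge0$. For the second, use $f\ge(1-\gamma)g$ on the terms $-\log P'\ge0$, and $f\le(1+\gamma)g$ on the terms $\log g\le0$.

**(i) Typical stages.** Call stage $j$ *typical* if, for every $u$ and $y$, the empirical frequency of $y$ on $u$ is within $j^{-1/8}P_u(y)$ of $P_u(y)$. Each list is displayed at least $\sqrt j$ times. By Chernoff's bound, stage $j$ is atypical with probability at most $Ce^{-j^{1/4}/C}$.

Let $V$ be the maximum of a sufficiently large constant and one plus the index of the last atypical stage. All moments of $V$ are finite. The first $V$ stages contain $O(V^2\log V)$ rounds, each of which lowers a score by at most $O(\log V)$. These stages therefore cost at most $CV^3$, and lower every score by at most $CV^3$.

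**(ii) One late stage.** Choose $\eta^\star$ feasible in the definition of $c^\star$, with cost at most $c^\star+\epsilon$. For $j>V$, stages $j-1$ and $j$ are typical, so $\hat S=S^\star$. By (13) with $f=\hat P_u$ and $g=P_u$, the vector $(1+\epsilon)\eta^\star$ is feasible in (3).

The empirical gaps have error $O(j^{-1/8})$, and $\eta_u\le\log j$. The regret of stage $j$ is therefore at most $c_\epsilon j$, where $c_\epsilon=(1+\epsilon)(c^\star+\epsilon)+\epsilon$.

Now apply (13) with $g=\hat P_u$ and with $f$ the frequencies in stage $j$. Use (3) and $\log Q_u\ge\log\hat P_u-1/j$. During this stage, every score on $\mathrm{Alt}(S^\star)$ increases by at least
$$j-O(j^{7/8}\log j)\ge(1-\epsilon)j.$$

**(iii) Total cost.** The set $S^\star$ is certified at level $b$ by the first stage $j_1$ such that $(1-\epsilon)\sum_{V<j\le j_1}j\ge b+CV^3$. We have $j_1\le C\sqrt{b+V^3}$. Reaching this certificate thus takes at most $C(b+V^3)^{3/2}$ rounds, and has expected regret at most
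$$\frac{c_\epsilon b}{1-\epsilon}+O(1+\sqrt b).$$
The largest level requested by time $T$ is at most $\log T+O(\log\log T)$.

The optimist runs in epoch $i$ only if certification at level $b_i=O(i)$ takes more than $i^2$ rounds. For large $i$, this forces $V\ge i^{1/3}$, which has probability $O(i^{-5})$. By (12), the optimist's conditional expected regret is $O(i^{5/2})$. Its total expected regret is therefore finite, as is that of wrong certificates. Letting $\epsilon\to0$ proves (c).

### A.5 Part (d)

For each $k\notin S^\star$ we use at most two lists.

- The list $y^k$ has items $S^\star-i_0+k$. It begins with those items of $S^\star-i_0$ that share the true topic of $k$, followed by $k$. Item $k$ is clicked with probability $\lambda_k<\nu$, and the gap of the list is $\nu-\lambda_k$. Give it weight $1/I(\lambda_k,\nu)$.
- If $j(k)$ exists, the list $v^k$ begins with $k$, and its set is the better of $S^\star-i_0+k$ and $S^\star-j(k)+k$. Item $k$ is clicked with probability $p_k<p_{j(k)}$. Give this list weight $1/I(p_k,p_{j(k)})$.

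The total cost is the right side of (4). By Lemma 2.2(1) and data processing, it suffices to prove the following for each $\omega'\in\mathcal B$: under $\omega'$, some $k$ is clicked with probability at least $\nu$ in $y^k$, or at least $p_{j(k)}$ in $v^k$.

Proposition 2.1 and Lemma 2.2(2) give $i\in S^\star$ and $k\notin S^\star$ with
$$\mu'(S^\star-i+k)-\mu'(S^\star-i)\ge\nu_i>0.$$

If $h'(i)\ne h'(k)$, the left side equals $\mu'(S^\star+k)-\mu'(S^\star)$. The click probability of $k$ after any subset of $S^\star$ is at least this number. In particular, it is at least $\nu$ in $y^k$.

If $h'(i)=h'(k)$, the inequality gives $p'_k\ge p'_i=p_i$. When also $h(i)=h(k)$, we get $p'_k\ge p_{j(k)}$, and $v^k$ works. When $h(i)\ne h(k)$, the items preceding $k$ in $y^k$ are outside the topic of $i$ under $\omega$. By Lemma 2.2(2), the same is true under $\omega'$. Under $\omega'$, item $k$ is therefore clicked in $y^k$ with probability $p'_k\ge p_i\ge\nu$. This proves (d) and completes the proof of Theorem 3.1. ∎
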